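# When Should a Ball Stop Growing? A Guaranteed Error Machine With Asymptotically Optimal Sensitivity and Specificity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The classifier of Carè, Ramponi and Campi covers the feature space with a chain of balls of alternating labels, and certifies its sensitivity and specificity without validation data. We ask whether such a chain can also be optimal, and whether it can tell how far from optimal it is. We change only the rule that stops a ball, so that the radius is compared with the empirical margin. For i.i.d. data in any separable metric space, Beta certificates remain valid, and the sensitivity–specificity pair approaches the optimal ROC curve almost surely. If the conditional probability of the label is 1-Lipschitz in the chosen metric, the number of balls gives a second certificate, which bounds the gap to the best possible classifier. Under this assumption and a margin condition, the rule is minimax optimal up to constants on every separable metric space whose diameter is not too small. It uses no knowledge of the dimension or of the margin exponent.**

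***Index Terms*—Pattern recognition and classification; Statistical learning; Healthcare and medical systems**

## I. Introduction

A DIAGNOSTIC classifier is judged by two numbers: its *sensitivity*, the probability of recognizing a positive case, and its *specificity*, the probability of recognizing a negative one. Building on the Guaranteed Error Machine (GEM), [4], Carè, Ramponi and Campi, [6], gave an algorithm that certifies both from the training set alone. Their Algorithm A grows a ball until it has met a prescribed number of points of the opposite class, moves to the last of them, switches label, and repeats.

Their motivating application is ventricular fibrillation, where the target is 95% sensitivity with 50% specificity. The certificates in [6] missed this target, and more data were called for. A missed target, however, has three possible causes: the sample is too small, the algorithm is inefficient, or no classifier can meet it. Error certificates do not distinguish among them. This suggests a question that appears not to have been asked: *can a chain of balls reach the best possible trade-off, and can it report how close it has come?*

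Later work on GEM has studied majority votes, [16], [7], and sharper certificates based on compression, [5]. These certificates concern the error of the classifier at hand, without comparing it to the optimum. The Neyman–Pearson method of [19] applies to general classifiers but sets data aside. In another line of research, prototype rules have been proved consistent in every separable metric space, [11], [10]. Their rates are studied in [10], [14], [9], for a suitably chosen scale or number of prototypes.

We show that it suffices to change the rule that stops a ball. The new chain keeps Beta certificates of the kind proved in [6], and it is asymptotically optimal for every distribution. Under a Lipschitz assumption, its *number of balls* bounds its distance from optimality. Under a margin condition as well, it attains the minimax rate without logarithmic factors, on every separable metric space of sufficient diameter. The Euclidean exponents are classical, [1]. The novelty is that one rule, with no held-out data and no tuning to the sample size, dimension or margin, has all these properties. We know of no earlier classifier that does. Section IV gives a problem where the new rule meets the 95%–50% target in the limit, while Algorithm A misses it for all sublinear complexity parameters.

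Several ideas come from elsewhere. The error certificate rests on Tukey's statistically equivalent blocks, [20], in a form close to Kallenberg's predictable sampling, [13]; it is a spatial analogue of progressive validation, [3]. Online prediction on covers by balls appears in [12], and margin-dependent neighborhoods in [2]. Our packing arguments resemble those for nearest-neighbor tours, [18], and for the zooming algorithm, [15].

## II. The proposed stopping rule

Let $(\mathcal X,\rho)$ be a separable metric space, and let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, $N\ge2$, be i.i.d. pairs in $\mathcal X\times\{0,1\}$ with law $\mathsf P$. Write $\mu$ for the law of $\mathbf x$ and $\eta(\mathbf x)=\mathsf P[y=1\mid\mathbf x]$. Ties in distance, including membership on the boundary of a ball, are broken by independent uniform tags attached to training and test points. Tags are unnecessary when $\mu$ has a density in Euclidean space, as in [6].

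When both classes have positive probability, the conditional errors of a classifier $\hat y$ are
$$e_0=\mathsf P[\hat y(\mathbf x)=1\mid y=0],\qquad e_1=\mathsf P[\hat y(\mathbf x)=0\mid y=1].$$
The user balances them through a number $\tau\in(0,1)$, with small $\tau$ favoring sensitivity. The corresponding cost is
$$R(\hat y)=\tau\,\mathsf P[\hat y=1,y=0]+(1-\tau)\,\mathsf P[\hat y=0,y=1].$$
It is minimized by $y^\circ=\mathbf 1\{\eta>\tau\}$. Put $v=\tau(1-\tau)$ and $\Delta=|\eta-\tau|$. The *excess cost* is
$$\mathcal E=R(\hat y)-R(y^\circ)=\int\Delta\,\mathbf 1\{\hat y\ne y^\circ\}\,d\mu .$$
No classifier that is at least as sensitive as $\hat y$ can exceed its specificity by more than $\mathcal E/(\tau\mathsf P[y=0])$. Thus $\mathcal E$ controls the distance from the optimal ROC curve.

Fix an initial pair $(\mathbf x^*,y^*)$ independently of the data.

**Algorithm M**

1) Set the center $\mathbf z\leftarrow\mathbf x^*$ and the label $\ell\leftarrow y^*$. All training points are unread.
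2) Repeat the following steps.

   a) Read the unread points in order of increasing distance from $\mathbf z$. Let $r_n$ and $y_{(n)}$ be the distance and label of the $n$-th, and put
   $$L_n=(2\ell-1)\sum_{i\le n}(y_{(i)}-\tau).$$

   b) Stop at the first $n$ such that
   $$3r_n>\min\{L_n/n,\ 1/\ln n\},\tag{1}$$
   where $1/\ln1=\infty$. Append to the list the closed ball with center $\mathbf z$, radius $r_n$ and label $\ell$. Move $\mathbf z$ to the $n$-th point and set $\ell\leftarrow1-\ell$.

   c) If the points run out before (1) occurs, append $\mathcal X$, regarded as a ball of infinite radius with label $\ell$, and go to 3).
3) Let $\hat y(\mathbf x)$ be the label of the first ball containing $\mathbf x$. Output $\hat y$, the number $T$ of balls, and the numbers $K_0,K_1$ of misclassified training points of classes 0 and 1.

The ratio $L_n/n$ is the empirical margin in favor of the ball's label. The logarithmic term prevents a wide ball from absorbing too many points.

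We call *chain* any procedure obtained by replacing (1) with a measurable rule that depends only on the points read so far. In the setting of [6], Algorithm A is, up to null sets, the chain that stops at the $c_{1-\ell}$-th point of label $1-\ell$.

In Algorithm M, correctly classified points influence the construction. The misclassified points therefore no longer determine the classifier, as the support-point argument of [6] requires. Nevertheless, they still certify it.

**Theorem 2.1 (error certificates):** Consider any chain and any $\mathsf P$, and condition on the class sizes $N_0,N_1\ge1$. For $y=0,1$ and $\beta_y\in(0,1)$, let $\varepsilon_y(k)$ be the value that a $\mathrm{Beta}(k,N_y+1-k)$ variable exceeds with probability $\beta_y/N_y$, and let $\varepsilon_y(N_y+1)=1$. With confidence $1-\beta_0-\beta_1$,
$$e_0\le\varepsilon_0(K_0+1)\quad\text{and}\quad e_1\le\varepsilon_1(K_1+1).$$
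Moreover, for each $y$ and $t>0$, the event $|e_y-K_y/N_y|>t$ has probability at most $2e^{-2N_yt^2}$. □

The next three theorems concern Algorithm M and are our main results.

**Theorem 2.2 (universal optimality):** For every $\mathsf P$ and $\tau$, almost surely $\mathcal E\to0$ and $T/N\to0$ as $N\to\infty$. □

Finite-sample bounds on $\mathcal E$ require an assumption:

**(L)** $\eta:\mathcal X\to[0,1]$ satisfies $|\eta(\mathbf x)-\eta(\mathbf x')|\le\rho(\mathbf x,\mathbf x')$.

A Hölder condition with known constant $\lambda$ and exponent $\kappa\le1$ is covered by using the metric $\lambda\rho^\kappa$.

**Theorem 2.3 (optimality certificate):** Under (L),
$$\mathsf E[\mathcal E]\le\frac{20\,\mathsf E[T]}{vN}.\tag{2}$$
Also, for any $\beta\in(0,1)$, with confidence $1-\beta$,
$$\mathcal E\le\frac{40\,T}{vN}+\frac{10\ln^{3/2}(8N/\beta)}{\sqrt N}.\tag{3}$$
□

The right side of (3) is observable and involves no property of $\mathcal X$ or $\mu$. Combined with Theorem 2.1, it limits what *every* classifier can achieve.

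Let $\mathcal N(A,h)$ be the largest number, possibly infinite, of points of $A$ at pairwise distances greater than $h$. Put
$$\mathcal X_h=\{\mathbf x\in\operatorname{supp}\mu\cup\{\mathbf x^*\}:\Delta(\mathbf x)\le h\},\qquad G=\inf_{u>0}\big\{\mathcal N(\mathcal X_1,u)+Ne^{-1/(3u)}\big\}.$$

**Theorem 2.4 (rates):**

(a) Assume (L). There is an absolute constant $C$ such that, for $0<h\le v/6$ and $h_j=2^jh$,
$$\mathsf E[T]\le\frac Cv\Big(Nh\,\mu\{\Delta\le2h\}+\sum_{j\ge0}\frac{\mathcal N(\mathcal X_{2h_j},h_j/8)}{h_j}+\frac Gh\Big).\tag{4}$$

(b) Let $\alpha\ge0$ and $0<t_0\le v/2$, and suppose that $\mathcal X$ contains two points at distance at least $4t_0$. Let $\mathcal P$ be the class of laws satisfying (L) and $\mu\{\Delta\le t\}\le(t/t_0)^\alpha$ for all $t>0$. Define
$$\bar h_N=\sup\{h\in(0,1]:\mathcal N(\mathcal X,h)\ge Nh^{2+\alpha}\}.$$
Algorithm M satisfies $\sup_{\mathcal P}\mathsf E[\mathcal E]\le C'\bar h_N^{1+\alpha}$, and every learning rule satisfies $\sup_{\mathcal P}\mathsf E[\mathcal E]\ge c'\bar h_N^{1+\alpha}$. The positive constants $c',C'$ depend only on $\tau,\alpha,t_0$. □

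For example, take $\mathcal X=[0,1]^d$ with the metric $\lambda\|\mathbf x-\mathbf x'\|^\kappa$. Part (b) gives the rate
$$N^{-\kappa(1+\alpha)/((2+\alpha)\kappa+d)}.$$
Suppose in addition that $\alpha\kappa<d$, and that Euclidean balls of radius $s\le1$ centered in the support have mass at least a constant times $s^d$. Comparing masses gives $\mathcal N(\mathcal X_{2h},h/8)=O(1+h^{\alpha-d/\kappa})$, while $u=1/(3\ln N)$ gives $G=O(\ln^{d/\kappa}N)$. Then (2) and (4), with $h\asymp N^{-\kappa/(2\kappa+d)}$, give the faster rate
$$N^{-\kappa(1+\alpha)/(2\kappa+d)}.$$
These are the exponents found in [1] under the mild and the strong density assumptions, respectively. The margin condition there, unlike ours, disregards the set $\{\Delta=0\}$.

## III. Proofs of the main theorems

### A. Proof of Theorem 2.1

In the next lemma, a point $w$ consists of features, a label, a tag, and possibly further coordinates that the chain ignores.

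**Lemma 3.1:** Run a chain on some fixed points together with $n$ i.i.d. points $w_i$ of law $Q$. For fixed measurable sets $E_0,E_1$, let
$$E=\{w:w\in E_{\hat y(w)}\},\qquad K=\#\{i:w_i\in E\}.$$
There are independent uniform variables $U_1,\dots,U_n$ whose order statistics satisfy
$$U_{(K)}\le Q(E)\le U_{(K+1)},\tag{5}$$
where $U_{(0)}=0$ and $U_{(n+1)}=1$.

*Proof:* A run sweeps the space in an order $\prec$: by the first ball containing the point, then by distance from that ball's center, then by tag. Each class of tied points is $Q$-null. Define
$$\phi(w)=\begin{cases}Q\{w'\in E:w'\prec w\},&w\in E,\\ 1-Q\{w'\notin E:w'\prec w\},&w\notin E,\end{cases}$$
and $U_i=\phi(w_i)$. Then $U_i\le Q(E)$ if $w_i\in E$, and $U_i\ge Q(E)$ otherwise. This gives (5). It remains to find the law of the $U_i$, bearing in mind that $\phi$ depends on the sample.

At a given stage of the sweep, let $a$ and $b$ be the masses of the swept parts of $E$ and $E^c$. For a *fixed* run, $\phi$ maps $Q$, restricted to the unswept set, to Lebesgue measure on $[a,1-b]$. This is the probability integral transform, applied separately on $E$ and $E^c$.

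We claim that, if $j$ random points are unread and are i.i.d. from $Q$ conditioned on the unswept set, then their $U_i$ are i.i.d. uniform on $[a,1-b]$. We use induction on $j$, the case $j=0$ being trivial.

Complete the run fictitiously with these $j$ points deleted, and let $\phi'$ be the resulting map. It is determined by the past, so the values $U_i'=\phi'(w_i)$ have the claimed law. Let $w_I$ be the earliest of the $j$ points in the fictitious order. The two runs agree until $w_I$ is read, so $U_I=U_I'$.

Given $I$ and $w_I$, the other $j-1$ points are i.i.d. from $Q$ conditioned on the new unswept set. Their values $U_i'$ are i.i.d. uniform on the updated interval by the fixed-run property. So are their values $U_i$, by induction. The two vectors therefore have the same law. Taking $j=n$ at the start of the run proves the lemma. □

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality, [17], states that the empirical distribution function of $n$ i.i.d. variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2nt^2}$. Hence (5) implies
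$$\Pr\big[\,|Q(E)-K/n|>t\,\big]\le2e^{-2nt^2}.\tag{6}$$

Now condition on all labels and on the points of class $1-y$. Take $E_y=\varnothing$ and let $E_{1-y}$ be the whole space, so that $Q(E)=e_y$ and $K=K_y$. Since $U_{(k)}$ is $\mathrm{Beta}(k,N_y+1-k)$, a union bound over $k$ and $y$ proves the first assertion. The second is (6). □

### B. Counting balls

From now on the chain is Algorithm M. We write $a_-=\max\{-a,0\}$.

Every center that follows a ball of radius $r$ lies at distance at least $r$ from that ball's center. This gives a property shared by all chains:

**(S)** The centers of the balls of radius greater than $h$ are pairwise more than $h$ apart.

Condition on all features and tags. At the start of a ball, its reading order is determined and the unread labels are independent. For a ball of label $\ell$, put
$$\theta=\ell\tau+(1-\ell)(1-\tau),\qquad m(\mathbf x)=(2\ell-1)(\eta(\mathbf x)-\tau).$$
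Note that $\theta(1-\theta)=v$. If $m_n$ is the value of $m$ at the $n$-th point, then
$$L_n-L_{n-1}=\mathbf 1\{y_{(n)}=\ell\}-\theta=m_n+\xi_n,$$
where $\xi_n$ is a centered Bernoulli variable. Over the whole run, the $\xi$'s form a martingale difference sequence of length $N$.

Let $\nu$ be the number of points the ball reads. Call the ball *$h$-ordinary* if its radius is at most $h$ and $L_\nu<3\nu r_\nu$. Otherwise call it *$h$-exceptional*. An exceptional ball either has radius greater than $h$ or is stopped by the logarithmic term in (1). A ball of the latter kind with radius at most $u$ reads more than $e^{1/(3u)}$ points. By (S), at most $G$ balls are stopped by the logarithmic term.

**Lemma 3.2:** Let $0<h\le v/6$, and let $J$ be the number of points that a ball reads within distance $h$. There are predictable weights $H_n\in[0,1]$ such that
$$\frac v4\le\sum_{n\le J}\big((m_n)_-+4h\big)+\frac{\mathbf 1\{h\text{-exceptional}\}}h-\sum_{n\le\nu}H_n\xi_n.\tag{7}$$

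*Proof:* If $J=0$, the ball is exceptional and we take $H=0$. Otherwise put $W_n=L_n-3hn$, and let $\zeta$ be the smaller of $J$ and the first time that $W_n<0$. The increments of $W$ lie in $[-1,1]$. Let
$$f(w)=(1-e^{-hw})/h,\qquad F=\max\{f,0\}.$$
With $H_1=f(1-\theta-3h)\in[(1-\theta)/4,1]$, we have
$$F(W_1)=H_1(\theta+m_1+\xi_1)\ge v/4-(m_1)_-+H_1\xi_1 .$$
For $2\le n\le\zeta$, we have $W_{n-1}\ge0$, and we set $H_n=f'(W_{n-1})\in[0,1]$. Since $|f''|\le2h$ on $[-1,\infty)$, Taylor's formula gives
$$F(W_n)\ge F(W_{n-1})+H_n(m_n+\xi_n-3h)-h.$$
Set $H_n=0$ for $n>\zeta$ and add these inequalities. Always $F(W_\zeta)\le1/h$. For an ordinary ball $W_J<0$, so $F(W_\zeta)=0$. This proves (7). □

### C. Proof of Theorem 2.2

Let $T_h$ be the number of balls of radius greater than $h$. By separability, finitely many sets of diameter at most $h$ cover all but an arbitrarily small mass. Property (S) and the strong law then give $T_h=o(N)$ almost surely. We also use the fact that $[0,1]$-valued Lipschitz functions approximate every $[0,1]$-valued Borel function in $L^1(\mu)$.

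*The number of balls.* Let $g$ be $\Lambda$-Lipschitz. Call a ball *fair* if $(2\ell-1)(g(\mathbf z)-\tau)\ge-\Lambda h$. An unfair ball of radius at most $h$ is followed by a fair one. Hence $T\le2T_{\rm fair}+T_h$.

Within distance $h$ of the center of a fair ball, $m_-\le2\Lambda h+|\eta-g|$. Sum (7) over the fair balls. Fairness is known at the start of a ball, so the last terms form a martingale with $N$ increments bounded by 1. It is $o(N)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma. At most $T_h+Ne^{-1/(3h)}$ balls are exceptional. Therefore
$$\limsup_N\frac{vT}{8N}\le(4+2\Lambda)h+\|\eta-g\|_{L^1(\mu)}+\frac{e^{-1/(3h)}}h .$$
Letting $h\to0$ and then $g\to\eta$, along sequences, gives $T/N\to0$.

*The cost.* For $p\in[0,1]$, put
$$q(p,y)=\tau p(1-y)+(1-\tau)(1-p)y.$$
Let $\psi:\mathcal X\to[0,1]$ be $\Lambda$-Lipschitz. Remove from each ball the point that stops it. These points cost at most $T$ in total.

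Suppose that $n\ge1$ points remain in a ball. They satisfy $L_n\ge0$, which says that the label $\ell$ costs no more on them than $1-\ell$. It therefore costs no more than the constant $\psi(\mathbf z)$. If $r_n\le h$, replacing $\psi(\mathbf z)$ by the values $\psi(\mathbf x_i)$ changes the cost by at most $\Lambda hn$. If $r_n>h$, then $n\le e^{1/(3h)}$, because (1) has not occurred. Consequently,
$$\sum_iq(\hat y(\mathbf x_i),y_i)\le\sum_iq(\psi(\mathbf x_i),y_i)+\Lambda hN+T+e^{1/(3h)}T_h.$$

Apply (6), with $Q=\mathsf P$, to each kind of error. It shows that the left side is $NR(\hat y)+o(N)$ almost surely. Thus
$$\limsup_NR(\hat y)\le\mathsf E[q(\psi(\mathbf x),y)]+\Lambda h.$$
Let $h\to0$ and then $\psi\to y^\circ$ in $L^1(\mu)$. □

### D. Proof of Theorem 2.3

We first record two facts about random walks. Let $S$ have i.i.d. bounded increments, with $S_0=0$, and let $\sigma$ be its first negative time. Reversing the increments gives the duality relation, [8, ch. XII],
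$$\Pr[\sigma>j]=\Pr\big[S_j=\max_{0\le i\le j}S_i\big].\tag{8}$$

First, suppose that the increments are at most 1. The running maximum grows only at record times, and by at most 1. Hence $n\mathsf E[S_1]\le\sum_{j=1}^n\Pr[\sigma>j]$, and so
$$\Pr[\sigma=\infty]\ge\mathsf E[S_1].\tag{9}$$

Second, suppose that a ball has $m_1,\dots,m_n\le a$, where $a\ge0$. Then, conditionally on its past,
$$\mathsf E[\nu\wedge n]\le(na+\sqrt n)/v.\tag{10}$$
Indeed, dominate $L$ by the walk $S$ with increments $\mathrm{Bernoulli}(\min\{\theta+a,1\})-\theta$. Then $\nu\wedge n\le\sigma\wedge n$. In the step after each record time, the maximum of $S$ increases by at least $v$ in expectation. By (8) and Doob's $L^2$ inequality,
$$v\,\mathsf E[\sigma\wedge n]\le\mathsf E\big[\max_{j\le n}S_j\big]\le na+\sqrt n.$$

Define the *regret* of a ball by $D=\sum_{n\le\nu}(m_n)_-$, and put $M_n=\sum_{i\le n}\xi_i$, with $M_0=0$. The key fact is that a ball has bounded expected regret, however many points it reads.

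**Lemma 3.3:** Under (L), $D\le1+\max_{n\le\nu}M_n$. Conditionally on the features and on the preceding balls, $\mathsf E[D]\le5/v$.

*Proof:* Let $m_0=m(\mathbf z)$, and let $A_n$ be the event that the ball reads $n$ points without stopping. By (L), $|m_n-m_0|\le r_n$. Only the indices in $I=\{n:r_n>m_0\}$ can therefore contribute to $D$.

On $I$, the numbers $b_n=2r_n-m_0$ are positive and nondecreasing. They satisfy
$$(m_n)_-\le b_n,\qquad\max_{i\le n}m_i\le m_0+r_n\le2b_n.$$
On $A_n$, the failure of (1) gives
$$M_n\ge3nr_n-n(m_0+r_n)=nb_n.\tag{11}$$
The stopping point contributes at most 1, so
$$D\le1+\sum_{n\in I}b_n\mathbf 1_{A_n}.$$
If this sum is nonzero, let $\zeta\in\{\nu-1,\nu\}$ be the last index for which $A_\zeta$ holds. The sum is at most $\zeta b_\zeta\le M_\zeta$. This proves the first assertion.

For the second, split $I$ according to whether $nb_n^2<1$. Empty parts are omitted. If $j$ is the last index of $I$ with $jb_j^2<1$, then (10) bounds the expected contribution of the first part by
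$$b_j\,\mathsf E[\nu\wedge j]\le(2jb_j^2+b_j\sqrt j)/v\le3/v.$$

Let $k$ be the first index of $I$ with $kb_k^2\ge1$. The second part contributes at most $(M_\nu+1)\mathbf 1_{A_k}$, since $M_\zeta\le M_\nu+1$. Optional stopping, (11) and (10) give
$$\mathsf E[M_\nu;A_k]=\mathsf E[M_k;A_k]\le\frac{\mathsf E[M_{\nu\wedge k}^2]}{kb_k}\le\frac{\mathsf E[\nu\wedge k]}{4kb_k}\le\frac3{4v}.$$
Altogether $\mathsf E[D]\le2+15/(4v)\le5/v$, because $v\le1/4$. □

We now pass from the total regret $D_{\rm tot}=\sum_{t\le T}D_t$ to $\mathcal E$. Attach to each point a further independent uniform coordinate $u$. Apply Lemma 3.1 to the whole sample with
$$E_\ell=\{y^\circ(\mathbf x)\ne\ell,\ u<\Delta(\mathbf x)\}.$$
Then $Q(E)=\mathcal E$. Given the training set, $K$ is a sum of independent Bernoulli variables with total mean $D_{\rm tot}$.

For $s\ge0$, the binomial Chernoff bound gives $\Pr[NU_{(k)}>2k+s]\le e^{-(2k+s)/8}$. Summing over $k\ge1$ and using (5), we obtain
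$$N\mathcal E\le2K+2+Z,\qquad Z\ge0,\qquad\Pr[Z>s]\le4e^{-s/8}.\tag{12}$$
Lemma 3.3 gives $\mathsf E[K]\le5\mathsf E[T]/v$. Hence $N\mathsf E[\mathcal E]\le10\mathsf E[T]/v+34$, which implies (2) because $T/v\ge4$.

For (3), put $\gamma=\ln(8N/\beta)$ and $B=1+\sqrt{N\gamma/2}$. Each of the following statements fails with probability at most $\beta/4$.

1) $Z\le8\gamma$. This follows from (12).
2) $K\le2D_{\rm tot}+\gamma$. Indeed, $\mathsf E[e^{K-2D_{\rm tot}}]\le1$.
3) $D_t\le B$ for all $t$. Use Lemma 3.3, Hoeffding's maximal inequality and $T\le N+1$.
4) $\sum_{t\le T}(D_t\wedge B)\le10T/v+B\gamma$. Since $e^s\le1+2s$ on $[0,1]$, Lemma 3.3 shows that the products of the factors $\exp\{((D_t\wedge B)-10/v)/B\}$ form a supermartingale.

When all four hold,
$$N\mathcal E\le40T/v+4B\gamma+10\gamma+2\le40T/v+10\sqrt N\gamma^{3/2},$$
where the last step uses $N\ge2$ and $\gamma\ge\ln16$. □

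### E. Proof of Theorem 2.4

(a) Write $\mathcal N_j=\mathcal N(\mathcal X_{2h_j},h_j/8)$. Call a ball *low* if $\Delta(\mathbf z)\le h$, and *of level $j$* if $h_j<\Delta(\mathbf z)\le2h_j$. A ball of level $j$ is *right* if $m(\mathbf z)>0$, and *wrong* otherwise.

*Low balls.* Points within distance $h$ of the center have $m_-\le\Delta\le2h$. By (S), at most $\mathcal N_0+G$ low balls are $h$-exceptional. Summing (7) and taking expectations,
$$\frac v4\,\mathsf E[T_{\rm low}]\le6hN\mu\{\Delta\le2h\}+\frac{\mathcal N_0+G}h.$$

*Right balls of level $j$.* Within distance $h_j/8$ of the center, $m\ge7h_j/8$. In this range $L_n-3h_jn/8$ dominates a random walk with drift $h_j/2$ and increments at most 1. By (9), the ball is $(h_j/8)$-exceptional with conditional probability at least $h_j/2$. At most $\mathcal N_j+G$ balls of level $j$ are exceptional in this sense. Thus the expected number of right balls of level $j$ is at most $2(\mathcal N_j+G)/h_j$.

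*Wrong balls of level $j$.* At most $\mathcal N_j$ of them have radius greater than $h_j$. For any other, (L) shows that $\eta-\tau$ has the same sign at its center and at the next center. Since labels alternate, the next ball is right or low.

It follows that
$$T\le2T_{\rm low}+2T_{\rm right}+\sum_{j:h_j<1}\mathcal N_j.$$
This gives (4), because $\sum_j1/h_j=2/h$.

(b) For the upper bound, we claim that for every $u>0$
$$\mathsf E[\mathcal E]\le C''\Big(u^{1+\alpha}+\frac{\mathcal N(\mathcal X,u)}{Nu}\Big),$$
with $C''$ depending only on $\tau,\alpha,t_0$. If $u\le v/48$, use (2) and (4) with $h=8u$, together with $e^{-1/(3u)}=O(u^{2+\alpha})$. For larger $u$, use $\mathcal E\le1$.

Now take $u=2\bar h_N$. If $u\le1$, then $\mathcal N(\mathcal X,u)<Nu^{2+\alpha}$ and the upper bound follows. If $u>1$, it follows from $\mathcal E\le1$.

The lower bound is Assouad's standard argument. Put $h=t_0\bar h_N<\bar h_N$, so that $\mathcal N(\mathcal X,h)\ge Nh^{2+\alpha}$. At least half of the points in any finite packing lie at distance at least $2t_0$ from one of the two points in the hypothesis; call that point $o$. We can thus choose $k\ge Nh^{2+\alpha}/2$ points, pairwise more than $h$ apart and at least $2t_0$ from $o$.

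Give each of them mass $p/k$, where $p=vh^\alpha/16$, and give $o$ the remaining mass. Set $\eta(o)=\tau+t_0$, and $\eta=\tau\pm h/2$ at the $k$ points. Every choice of signs extends to a 1-Lipschitz function with values in $[0,1]$. Since $p\le(h/(2t_0))^\alpha$, it defines a law in $\mathcal P$.

The Kullback–Leibler divergence between two sample laws that differ in one sign is at most
$$N\cdot\frac pk\cdot\frac{4h^2}v\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, any learning rule therefore disagrees with $y^\circ$ at each of the $k$ points with probability at least $1/4$. Its average excess cost is at least $ph/8=vh^{1+\alpha}/128$. □

## IV. An analytic example

Let the two classes be equally likely, and let $I_1=[0,1]$ and $I_2=[3,4]$. Class $y$ puts mass $p_{yj}$ uniformly on $I_j$, where
$$(p_{11},p_{12})=(0.96,0.04),\qquad(p_{01},p_{02})=(0.40,0.60).$$
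For $\tau=1/2$, the optimal classifier predicts 1 on $I_1$ and 0 on $I_2$. It has 96% sensitivity and 60% specificity. By Theorems 2.1 and 2.2, Algorithm M converges to these values and eventually certifies the 95%–50% target. Assumption (L) holds, and (4) with $h=1/24$ gives $\mathsf E[T]=O(\ln N)$.

**Proposition 4.1:** Run Algorithm A of [6] on this problem with any deterministic sequences $c_0,c_1=o(N)$. Almost surely, every limit point of its performance has sensitivity at most 93.76% or specificity at most 37.6%.

*Proof:* Discard the first ball and the other balls of radius greater than 1. By (S), this removes at most three balls, and hence $o(N)$ training errors. The remaining balls form at most three stretches of alternating labels, each reading points from a single interval. The numbers $K_{yj}$ of class-$y$ errors in $I_j$ therefore satisfy
$$(1-w)K_{0j}=wK_{1j}+o(N),\qquad w=\frac{c_0}{c_0+c_1}.$$
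Let $f_j$ be the fraction of $I_j$ labeled 1. By (6), almost surely,
$$K_{0j}/N=p_{0j}f_j/2+o(1),\qquad K_{1j}/N=p_{1j}(1-f_j)/2+o(1).$$
Hence
$$f_j=\frac{wp_{1j}}{wp_{1j}+(1-w)p_{0j}}+o(1).$$
The limiting sensitivity increases with $w$, and the limiting specificity decreases. At $w=10/11$ the fractions are $0.96$ and $0.40$, which give 93.76% sensitivity and 37.6% specificity. □

## V. Conclusions

A chain of alternating balls becomes asymptotically optimal, for every distribution, once its stopping rule is replaced by (1). Its training errors certify sensitivity and specificity. Under a Lipschitz assumption, its number of balls certifies how much any other classifier could improve on them.

The constants in (2) and (3) have not been optimized, and the method has not been tested numerically. The parameter $\tau$ selects a slope of the ROC curve rather than a prescribed sensitivity. Theorems 2.3 and 2.4 require a metric for which (L) holds, whereas Theorems 2.1 and 2.2 remain valid when the metric is misjudged. Whether a single chain can attain the same rates with unknown smoothness is left open.

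## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

[2] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. In *NeurIPS*, 2019.

[3] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

[4] M. C. Campi. Classification with guaranteed probability of error. *Machine Learning*, 80(1):63–84, 2010.

[5] M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

[6] A. Carè, F. A. Ramponi, and M. C. Campi. A new classification algorithm with guaranteed sensitivity and specificity for medical applications. *IEEE Control Systems Letters*, 2018. DOI 10.1109/LCSYS.2018.2840427.

[7] A. T. J. R. Cobbenhagen, A. Carè, M. C. Campi, F. A. Ramponi, D. J. Antunes, and W. P. M. H. Heemels. Novel bounds on the probability of misclassification in majority voting: Leveraging the majority size. *IEEE Control Systems Letters*, 5(5):1513–1518, 2021.

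[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[9] L. Györfi, M. Kroll, and H. Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

[10] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

[11] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49(4):2129–2150, 2021.

[12] E. Hazan and N. Megiddo. Online learning with prior knowledge. In *COLT*, 2007.

[13] O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16(2):508–534, 1988.

[14] O. Kerem and R. Weiss. On error and compression rates for prototype rules. In *AAAI*, 2023.

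[15] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

[16] G. Manganini, A. Falsone, and M. Prandini. A majority voting classifier with probabilistic guarantees. In *IEEE Multi-Conference on Systems and Control*, 2015.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[18] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6(3):563–581, 1977.

[19] X. Tong, Y. Feng, and J. J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4(2), 2018.

[20] J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case. *Annals of Mathematical Statistics*, 18(4):529–539, 1947.
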